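# Predicting the Steady-State Deviation of Zero-Attracting LMS Is NP-Hard for Ill-Conditioned Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance models of the zero-attracting least-mean-square (ZA-LMS) algorithm usually treat the weights as Gaussian. We show that, unless P = NP, no polynomial-time model of its mean weights or mean-square deviation (MSD) is reliable for all correlated inputs. Let $L$ be the filter length and $\kappa$ the eigenvalue spread. For independent Gaussian regressors and any fixed $\delta\in(0,1)$, it is NP-hard to tell whether the small-step steady-state MSD is at least $L^{1-\delta}$ times smaller than the LMS value or at least $\kappa^{1-\delta}$ times larger. This holds even when the minimizer of the regularized cost is close to the true system, and the exponent of $\kappa$ is then optimal. For a tapped delay line with autoregressive input, hardness holds with a smaller exponent and without any independence assumption. These are worst-case results: the instances have exponentially large $\kappa$ and exponentially small step sizes.

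## I. Introduction

ZA-LMS [1] adds an $\ell_1$ subgradient to the LMS update in order to identify sparse systems. The added term reduces the fluctuations of inactive taps and biases the active ones. A main purpose of performance analysis is to say which effect wins, and by how much.

Early analyses were given in [1], [3], and in [4] for the related $\ell_0$-LMS algorithm [2]. The model of [5] factorizes expectations of products of signs. Chen, Richard, Song and Brie [6] removed that approximation. Assuming that the weights are independent of the regressor and pairwise Gaussian, they obtained closed moment recursions for any input correlation matrix. Analytical models are also used to tune the attractor [7]. An exact long-filter limit is known for regressors with independent entries and Lipschitz attractors [8]. These works leave open whether a tractable model can be guaranteed to work for correlated inputs.

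The difficulty is that the gradient noise is anisotropic, so the steady state is in general not a Gibbs distribution (see [9] for this point in another setting). We obtain three results in the small-step regime.

- The limiting weight covariance never exceeds that of LMS. The mean lies within $\sqrt\kappa$ times the root-MSD of LMS of the minimizer of the regularized cost (Theorem 1).
- For independent Gaussian regressors, no polynomial-time method improves this exponent unless P = NP. It is even NP-hard to tell a large gain over LMS from a large loss (Theorem 2).
- A gap that is a fixed power of $\kappa$ remains NP-hard on a tapped delay line driven by an autoregressive input with two-valued innovations (Theorem 3).

The theorems also cover the reweighted and $\ell_0$ attractors with a fixed shape parameter. The hard instances are exponentially ill-conditioned, and hardness concerns the weights rather than the excess mean-square error (EMSE). There is therefore no conflict with the good agreement reported in [6] for a mildly colored input.

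Constant-step stochastic approximation is known to have a stationary bias, of the order of the step size for smooth problems [10] and of its square root for nonsmooth ones [11]; see also [12]. Hardness is known for following a trajectory of a Lipschitz differential equation [13], or of online gradient descent on a designed data sequence [14]. Here the data are stationary and random, the cost is strongly convex, and the initial condition is forgotten. The hard quantity is created by the noise. We know of no earlier hardness result for such a steady state.

**Notation.** The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. For a matrix or operator, $\|\cdot\|$ is the operator norm, and $\|b\|_\infty=\sup_x|b(x)|$. Scalar functions act on vectors entrywise. The letter $G$ denotes a standard Gaussian variable or vector, and $\gamma$ its law. We write $\pi(f)$ for the integral of $f$ under $\pi$.

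## II. Problem Formulation and ZA-LMS

The unknown system is
$$y_n=x_n^\top w^\star+z_n, \tag{1}$$
where $x_n\in\mathbb R^L$ has correlation matrix $R\succ0$. Let $r$ be the smallest eigenvalue of $R$ and $\kappa=\|R\|/r$. The regularized solution
$$w^o=\arg\min_w\ \tfrac12(w-w^\star)^\top R(w-w^\star)+\lambda|w|_1 \tag{2}$$
is computable in polynomial time [15]. Starting from $w_0=0$, the algorithm is
$$w_{n+1}=w_n+\mu(y_n-x_n^\top w_n)x_n-\mu\lambda\,g(w_n). \tag{3}$$
ZA-LMS is the case $g=\operatorname{sgn}$. We allow any fixed measurable $g$ with $|g(t)|\le1$ and $|g(t)-\operatorname{sgn}t|\le c_g|t|$. This includes the reweighted attractor $\operatorname{sgn}(t)/(1+c_g|t|)$ of [1] and the attractor $\operatorname{sgn}(t)(1-c_g|t|)_+$ of [2].

We fix the noise variance at $\sigma_z^2=2$, which for ZA-LMS is only a choice of scale. From now on, **all weights and $\lambda$ are measured in units of $\sqrt\mu$**. With $z_n=\sqrt2\zeta_n$, the error $\tilde w_n=w_n-w^\star$ obeys
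$$\tilde w_{n+1}=\tilde w_n-\mu x_nx_n^\top\tilde w_n+\sqrt{2\mu}\,\zeta_nx_n-\mu\lambda\,g(\sqrt\mu\,w_n). \tag{4}$$
The MSD is $\|\tilde w_n\|^2$. The classical small-step MSD of LMS, $\mu\sigma_z^2L/2$ [16], equals $L$ in these units.

An *instance* is a rational tuple $(R,w^\star,\lambda,\mu)$, written in binary, with $\mu^{-1/2}$ an integer.

## III. Steady-State Behavior of ZA-LMS

### A. Statistical assumptions and small-step limit

The noise is i.i.d., zero-mean Gaussian and independent of the input. We consider two input models.

- **I1:** The regressors are i.i.d. $\mathcal N(0,R)$. The independence assumption of [6] is then exact.
- **I2:** $R$ is Toeplitz, and $x_n$ holds the last $L$ samples of the stationary autoregressive process of order $L-1$ given by the Yule–Walker equations for $R$. The innovations are i.i.d., symmetric and two-valued.

Nothing is assumed about the distribution of the weights. The analysis rests on the diffusion
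$$dX_t=-RX_t\,dt-\lambda b(X_t)\,dt+(2R)^{1/2}dB_t, \tag{5}$$
where $b$ is a bounded measurable subgradient of a convex function.

**Lemma 1.** *Equation (5) has a unique stationary law $\pi$. If $X\sim\pi$, then:*

1. *$X=G+Y$ with $|Y|\le\lambda\|b\|_\infty/r$;*
2. *$R\,\mathbb EX=-\lambda\,\mathbb Eb(X)$;*
3. *$\operatorname{Cov}X\preceq I$.*

Put $\Lambda=2+L+\lambda+c_g+\|R\|+\|R^{-1}\|+|w^\star|$.

**Lemma 2.** *Assume I1 or I2, and let $X$ be stationary for (5) with $b(x)=\operatorname{sgn}(w^\star+x)$. There is an absolute constant $c_*$ such that, if $\mu\le\Lambda^{-c_*}$, then for all large $n$ one can couple $\tilde w_n$ and $X$ with $\|\tilde w_n-X\|\le\Lambda^{c_*}\mu^{1/8}$.*

The proofs are in Appendices A and B. We call an instance *small-step* if $\mu\le\Lambda^{-8c_*}$, so that the coupling error is at most 1. Such a $\mu$ can be written with polynomially many bits.

**Theorem 1.** *The variable $X$ of Lemma 2 satisfies $\operatorname{Cov}X\preceq I$ and*
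$$\|R^{1/2}(w^\star+X-w^o)\|^2\le\operatorname{tr}R. \tag{6}$$
*Hence, under I1 or I2, every small-step instance satisfies, for all large $n$,*
$$|\mathbb Ew_n-w^o|\le\|w_n-w^o\|\le\sqrt{\kappa L}+1.$$

*Proof.* Put $W=w^\star+X$. By optimality, $R(w^o-w^\star)=-\lambda s^o$ for a subgradient $s^o$ of $|\cdot|_1$ at $w^o$. Itô's formula for $|W-w^o|^2$ at stationarity gives
$$\|R^{1/2}(W-w^o)\|^2+\lambda\,\mathbb E\,(\operatorname{sgn}W-s^o)^\top(W-w^o)=\operatorname{tr}R.$$
The second term is nonnegative by monotonicity. The rest follows from Lemmas 1 and 2. ∎

By (6), the limiting root-EMSE differs from $|R^{1/2}(w^o-w^\star)|$ by at most the root-EMSE of LMS. The location of the weights is uncertain by a further factor $\sqrt\kappa$. We now show that this factor cannot be removed efficiently.

### B. Mean weight behavior

We encode a decoding problem in the bias, representing parity checks by multi-spin interactions as in [17].

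Let $\mathcal T$ be a family of three-element subsets covering $\{1,\dots,N\}$, and let $\deg i$ be the number of triples containing $i$. Call a subfamily *admissible* if it covers vertex 1 an odd number of times and every other vertex an even number of times. Let $d$ be the smallest size of an admissible subfamily, with $d=\infty$ if there is none. Set $K=8|\mathcal T|$. For a sign vector $\tau$, write $\chi_T(\tau)=\prod_{i\in T}\tau_i$.

**Lemma 3.** *For every constant $C>1$, given $\mathcal T$ and an integer $k$ in unary, it is NP-hard to distinguish $d\le k$ from $d\ge Ck$. This holds even if $\deg1=1$ and $K\le k^2$.*

See Appendix C. The next lemma gives an exact expansion of the steady state, in which symmetry cancels every term of order below $d$. Define
$$\mathcal Hf=x^\top R\nabla f-\operatorname{tr}(R\nabla^2f),\qquad \mathcal Bf=b^\top\nabla\mathcal H^{-1}f,$$
where the inverse is taken in $L^2(\gamma)$ and is set to zero on constants.

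**Lemma 4.** *Suppose that $R\succeq I$ and $\lambda\|b\|_\infty\le1/2$ in (5). Then $\|\mathcal B\|\le\|b\|_\infty$, and for $f\in L^2(\gamma)$,*
$$\pi(f)=\sum_{j\ge0}(-\lambda)^j\gamma(\mathcal B^jf). \tag{7}$$
*Suppose also that $b=\sum_{T\in\mathcal T}b_T$ with each $b_T$ bounded, and let $a$ be a unit vector. Assume that every $\tau\in\{\pm1\}^N$ has an orthogonal matrix $U_\tau$ commuting with $R$ such that $U_\tau a=\tau_1a$, and $b_T(U_\tau x)=U_\tau b_T(x)$ whenever $\chi_T(\tau)=1$. Then*
$$|\mathbb E\,a^\top X|\le2(\lambda\|b\|_\infty)^d.$$

See Appendix D. For a lower bound we use the convex potential
$$V_0(q)=\sum_{T\in\mathcal T}\ \sum_{s\in\{\pm1\}^T}\mathbb E\Big|\chi_T(s)+\sum_{i\in T}s_i\alpha_iq_i+\sigma_TG\Big|,\qquad q\in\mathbb R^N. \tag{8}$$

**Lemma 5.** *Let $\lambda=K^{-2}$, $0<\alpha\le\alpha_i\le(8\deg i)^{-1/2}$ and $5/8\le\sigma_T^2\le1$. Then $|\nabla V_0|\le\sqrt K$ and $\nabla V_0$ is 2-Lipschitz. The mean $\beta_\infty$ of $q_1$ under the law proportional to $e^{-\lambda V_0}\gamma$ satisfies*
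$$\tfrac1{10}\big(2^{-17}\lambda\alpha^3\big)^d\le\beta_\infty\le K^{-d}. \tag{9}$$

See Appendix E. We realize this potential with a filter of $K$ taps, called the *core*. Its taps are indexed by the pairs $(T,s)$ in (8), so each triple has a block of eight taps. Take $\alpha_i=(8\deg i)^{-1/2}$ and define
$$[a_i]_{T,s}=\alpha_is_i\mathbf 1\{i\in T\},\qquad P=\sum_ia_ia_i^\top.$$
The $a_i$ are orthonormal and $P$ is rational. The parameters of the core are
$$[w^\star]_{T,s}=\chi_T(s),\quad R_0=P+M(I-P),\quad M=K^{24k},\quad\lambda=K^{-2}.$$
The restriction of $w^\star$ to any block is orthogonal to every $a_i$.

**Lemma 6.** *Let $\xi'$ be the stationary error of the core in the diffusion limit, and $\beta=\mathbb E\,a_1^\top\xi'$. Then $|\beta|\le K^{-d}$. If $d\le k$, then $\beta\ge K^{-12k}$.*

See Appendix F.

### C. Mean-square deviation behavior

The bias $\beta$ is exponentially small, but a weakly excited mode can accumulate it until it dominates the MSD.

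**Theorem 2.** *Fix $\delta\in(0,1)$ and assume I1. Given a small-step instance for which one of the following holds for all large $n$, it is NP-hard to decide which:*
$$\text{(a)}\quad\|\tilde w_n\|^2\le L^{\delta},\qquad\qquad\text{(b)}\quad|\mathbb E\tilde w_n|^2\ge\kappa^{1-\delta}L.$$
*This remains true if $w^\star$ has at most $L^\delta$ nonzero entries, $w^o$ has the same support, and $|w^o-w^\star|\le1$.*

By Theorem 1, the MSD of such instances is eventually at most $9\kappa L$. The exponent of $\kappa$ is therefore optimal.

*Proof.* Fix integers $c\ge2/\delta$ and $C\ge(51+c)/\delta$. Take $(\mathcal T,k)$ from Lemma 3, and set $L=K^c$ and $\epsilon=K^{-Ck}$.

*Construction.* Add to the core two taps $w_+,w_-$, both with true value $\epsilon^{-6}$, and $L-K-2$ taps with true value zero. Denote the errors on the core by $\xi$, those on the zero taps by $\xi_0$, and put
$$v=\frac{\tilde w_+-\tilde w_-}{\sqrt2},\qquad v'=\frac{\tilde w_++\tilde w_-}{\sqrt2},\qquad u=\epsilon v.$$
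Define $R$ by
$$\tilde w^\top R\tilde w=(\xi+ua_1)^\top R_0(\xi+ua_1)+u^2+v'^2+\epsilon^2|\xi_0|^2. \tag{10}$$
It is rational because $\deg1=1$. Since $\|R\|=M$ and $r\ge\epsilon^2/3$, we have $\kappa\le K^{(2C+25)k}$. Choose a small step $\mu$. The instance has polynomial size.

Moving each core tap of $w^\star$ toward zero by $\lambda/M$, and each of $w_\pm$ by $\lambda$, satisfies the optimality condition of (2). This proves the claims about $w^o$. Also $K+2\le K^2\le L^\delta$.

*The slow mode.* We work with the stationary diffusion, in which the zero taps decouple. The core obeys its original equation with the additional drift $-ua_1$. Drive the isolated core $\xi'$ with the same noise. Monotonicity of the sign gives
$$\tfrac12\tfrac{d}{dt}|\xi-\xi'|^2\le-|\xi-\xi'|^2+|u|\,|\xi-\xi'|.$$
Taking expectations, and then using $\operatorname{Var}v\le1$ from Lemma 1, we obtain
$$\|\xi-\xi'\|\le\|u\|\le|\mathbb Eu|+\epsilon. \tag{11}$$

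The mean equation for $v$ is
$$\epsilon\,\mathbb E(a_1^\top\xi+2u)=-\frac{\lambda}{\sqrt2}\,\mathbb E(\operatorname{sgn}w_+-\operatorname{sgn}w_-).$$
By Lemma 1, the root-mean-square error on the $K+2$ nonzero taps is at most $\sqrt{K+2}\,(1+3\lambda\epsilon^{-2})\le\epsilon^{-2}$. Thus $w_+$ and $w_-$ are both positive except with probability at most $\epsilon^8$. The right-hand side therefore has modulus at most $\epsilon^2$. Combined with (11), this gives $|2\mathbb Eu+\beta|\le|\mathbb Eu|+2\epsilon$, and so
$$\tfrac13\big(|\beta|/\epsilon-2\big)\le|\mathbb Ev|\le|\beta|/\epsilon+2. \tag{12}$$

*Case $d\le k$.* Lemma 6 and (12) give $|\mathbb Ev|\ge2K^{(C-13)k}$. By Lemma 2 and the choice of $C$,
$$|\mathbb E\tilde w_n|^2\ge K^{(2C-26)k}\ge\kappa^{1-\delta}L$$
for all large $n$. This is (b).

*Case $d\ge Ck$.* Now $|\beta|\le\epsilon$, so $|\mathbb Ev|\le3$. The other mean equations give $|\mathbb E\xi|\le3\epsilon+\lambda\sqrt K\le1$ and $|\mathbb Ev'|\le1$. The variances of these coordinates sum to at most $K+2$.

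Each zero tap has density proportional to $\exp(-t^2/2-\lambda|t|/\epsilon^2)$. Its second moment is at most the Laplace value $2\epsilon^4/\lambda^2\le1/L$. Hence $\|X\|^2\le K+14$, and Lemma 2 gives
$$\|\tilde w_n\|^2\le(\sqrt{K+14}+1)^2\le K^2\le L^\delta.$$
This is (a). ∎

### D. Tapped delay line

The matrix (10) is not Toeplitz. The next two lemmas place the same mechanism in the weakly excited subspace of a Toeplitz matrix.

**Lemma 7.** *Let $S$ be a rational $K\times m$ matrix with entries in $[-4,4]$ whose rows add up to the zero vector. Let $\Sigma$ be a rational symmetric Toeplitz $m\times m$ matrix with entries in $[-1,1]$. One can construct in polynomial time rational symmetric Toeplitz $L\times L$ matrices $R_1,R_2$, of norm at most $L^2$, and an $L\times m$ matrix $A$ with orthonormal columns, such that:*

1. *$R_1A=0$, $R_1\succeq I-AA^\top$ and $A^\top R_2A=\Sigma$;*
2. *$K$ designated rows of $A$ form the matrix $\alpha S$ for some $\alpha>0$, and each has norm at most $1/4$;*
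3. *at most $\sqrt L$ rows of $A$ are nonzero, and the undesignated ones come with signs under which they add up to zero;*
4. *$L$ and $1/\alpha$ are at most a fixed power of $2Km$.*

**Lemma 8.** *Assume item 1 of Lemma 7 with $\Sigma\succ0$, and put $R=MR_1+R_2$. There is a fixed power $\Gamma$ of $2+L+\lambda+\|R_2\|+\|\Sigma^{-1}\|$ such that, for $M\ge\Gamma$, we have $R\succeq I/\Gamma$ and*
$$|\mathbb EX-A\,\mathbb E\theta|\le\Gamma M^{-1/8}.$$
*Here $X$ is as in Lemma 2, and $\theta$ is stationary for*
$$d\theta=-\Sigma\theta\,dt-\lambda\nabla V(\theta)\,dt+(2\Sigma)^{1/2}dB,\quad V(\theta)=\mathbb E\big|w^\star+A\theta+(I-AA^\top)G\big|_1. \tag{13}$$

See Appendices G and H.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property under I2. Given a small-step instance for which one of the following holds for all large $n$, it is NP-hard to decide which:*
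$$\text{(a)}\quad\|\tilde w_n\|^2\le2L,\qquad\qquad\text{(b)}\quad|\mathbb E\tilde w_n|^2\ge\kappa^{c_0}L.$$
*The instances have at most $\sqrt L$ nonzero taps and satisfy $\kappa^{c_0}\ge2^{L^{c_0}}$.*

*Proof.* Take $(\mathcal T,k)$ from Lemma 3 with $C$ a large absolute integer. Set $\lambda=K^{-2}$ and $\epsilon=K^{-Ck}$.

*Construction.* Let $m$ be the smallest power of 4 exceeding $N$. The Sylvester–Hadamard matrix gives a rational orthonormal basis $h_0,\dots,h_{m-1}$ with $h_0$ constant. Apply Lemma 7 to $\Sigma=I-(1-\epsilon^2)h_0h_0^\top$ and to the rows
$$S_{T,s}=\sum_{i\in T}s_i\big(h_i+\epsilon\,\mathbf 1\{i=1\}h_0\big)^\top.$$
Both $L$ and $1/\alpha$ are bounded by a power of $K$ that does not depend on $C$. We may thus assume $L\le\epsilon^{-1/2}$.

Set $w^\star=\chi_T(s)$ on the designated taps, $w^\star=\pm\epsilon^{-6}$ on the other nonzero rows of $A$ with the signs of item 3, and $w^\star=0$ elsewhere. Choose $M$ to be a fixed power of $1/\epsilon$ that makes the error in Lemma 8 at most 1. Then choose a small step $\mu$. We have $\epsilon^{-2}\le\kappa\le\epsilon^{-c_1}$, with $c_1$ independent of $C$.

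*The slow mode.* Write $q_i=h_i^\top\theta$ for $1\le i\le N$, $v=h_0^\top\theta$ and $u=\epsilon v$. Then
$$V(\theta)=V_0(q+ue_1)+V_1(\theta),$$
where $e_1$ is the first coordinate vector and $V_0$ is (8) with $\alpha_i=\alpha$ and $\sigma_T^2=1-\alpha^2(3+\epsilon^2\mathbf 1\{1\in T\})$. Lemma 5 applies, since $|Ah_i|=1$ and the designated rows have norm at most $1/4$.

Item 3 and Markov's inequality give $|\nabla V_1(\theta)|\le2L(|\theta|+1)\epsilon^6$. Lemma 1 then gives $\|\nabla V_1(\theta)\|\le\epsilon^2$. Comparing the mean equations for $v$ and $q_1$ yields
$$|\mathbb Eu-\mathbb Eq_1|\le2\lambda\epsilon.$$

Let $q'$ solve (5) with $R=I$ and $b=\nabla V_0$, driven by the same noise as $q$. Its stationary law is the one in Lemma 5. Since $\nabla V_0$ is monotone and 2-Lipschitz, the argument for (11) gives
$$\|q-q'\|\le2\lambda(|\mathbb Eu|+\epsilon)+\lambda\epsilon^2.$$
Hence $|\mathbb Eu-\beta_\infty|\le(|\mathbb Eu|+\epsilon)/2$, which implies
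$$\tfrac13(2\beta_\infty/\epsilon-1)\le|\mathbb Ev|\le2\beta_\infty/\epsilon+1.$$
The component of $\mathbb E\theta$ orthogonal to $h_0$ has norm at most $\lambda(\sqrt K+1)\le1$.

*The two cases.* If $d\ge Ck$, then $\beta_\infty\le\epsilon$ and $|\mathbb EX|\le5$. Since $L\ge K^2\ge64$, Lemmas 1 and 2 give $\|\tilde w_n\|^2\le(\sqrt{L+25}+1)^2\le2L$.

If $d\le k$, then (9) gives $\beta_\infty\ge\epsilon^{1/4}$ for $C$ large enough. Thus $|\mathbb E\tilde w_n|\ge|\mathbb Ev|-2\ge\epsilon^{-1/2}$, and $|\mathbb E\tilde w_n|^2\ge\epsilon^{-1/2}L$.

Finally, take $c_0\le1/(2c_1)$ so small that $L^{c_0}\le\sqrt K\le k$, and take $C\ge1/c_0$. Then $2^{L^{c_0}}\le\kappa^{c_0}\le\epsilon^{-1/2}$. ∎

## IV. Consequences for Performance Models

Theorems 1 and 2 determine how well the mean weights can be located under I1 with small steps. The convex program (2) finds them to within $\sqrt{\kappa L}+1$. Unless P = NP, no polynomial-time method always finds them to within $\kappa^{1/2-\delta}\sqrt L$. This covers any moment closure whose steady state can be evaluated in polynomial time.

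Simulation has no general shortcut either. In case (a) of Theorem 2, the event $|\tilde w_n|\le4\sqrt L$ has probability at least $15/16$. In case (b) its probability tends to zero with the instance size, because the total variance is at most $4L$. A polynomial-time sampler within total variation $1/4$ of the steady state would thus imply NP ⊆ BPP. With isotropic noise in (5), the stationary law would be log-concave and could be sampled in polynomial time [18].

The Gaussian model can also be tested directly on the instances (10). To first order in $\mu$, and after Stein's identity is applied, the recursions of [6] for the mean error $\bar x$ and covariance $\Xi$ become
$$\dot{\bar x}=-R\bar x-\lambda\bar s,\qquad\dot\Xi=2R-(R+\lambda D)\Xi-\Xi(R+\lambda D).$$
Here $\bar s_j$ is the expected sign under $\mathcal N(w_j^\star+\bar x_j,\Xi_{jj})$. The matrix $D$ is diagonal, with $D_{jj}$ twice the density of that law at zero.

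Let $\mathcal V$ be spanned by the restrictions of $w^\star$ to each block and to the pair $w_\pm$. These are eigenvectors of $R$ with eigenvalues at least 1. Let $U_\tau$ send tap $(T,s)$ to $(T,\tau s)$, and swap $w_\pm$ when $\tau_1=-1$. Each $U_\tau$ commutes with $R$.

Suppose that $\bar x\in\mathcal V$ and that $\Xi$ commutes with every $U_\tau$. The variances are then constant on each block and on the pair. It follows that $\bar s\in\mathcal V$ and that $D$ commutes with every $U_\tau$, so both properties persist in time. They hold initially for centered isotropic Gaussian weights. From such a start, the model predicts
$$\limsup_{t\to\infty}|\bar x|\le\lambda\sqrt{K+2}<1$$
for every $\mathcal T$ and $\epsilon$.

For example, take $\mathcal T=\{\{1,2,3\},\{2,4,5\},\{3,4,5\}\}$, $k=d=3$, and no zero taps. This is a filter with 26 taps. As $\epsilon\to0$, its true small-step bias grows like $\sqrt\kappa$ by (12), while the predicted bias stays below 1.

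## V. Conclusion

In the small-step limit, the weights of ZA-LMS fluctuate no more than those of LMS. For ill-conditioned inputs, however, it is NP-hard to locate the point around which they fluctuate. The inapproximability exponent is optimal for independent Gaussian regressors, and a smaller exponent holds on a tapped delay line. Unless P = NP, efficient models with stronger guarantees must restrict the instances or concern output errors rather than weight errors. The optimal exponent for delay lines remains open.

## Appendix A: Proof of Lemma 1

Girsanov's theorem gives a weak solution. Since $b$ is monotone, two solutions with the same noise satisfy $|X_t-X'_t|\le e^{-rt}|X_0-X'_0|$. Solutions are therefore strong and unique. Starting at time $-\infty$ gives the unique stationary solution,
$$X_t=\int_{-\infty}^te^{-R(t-s)}\big[(2R)^{1/2}dB_s-\lambda b(X_s)\,ds\big].$$
This proves items 1 and 2. It also makes several such equations driven by the same noise jointly stationary, as used in our couplings.

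For item 3 we use a Lipschitz argument of the type found in [19]. First let the convex function be smooth with bounded Hessian, and fix $X_0$. Adding an absolutely continuous path $\phi$ to $B$ changes the solution by $\Delta$, where
$$\tfrac12\tfrac d{dt}|\Delta|^2\le-|R^{1/2}\Delta|^2+\sqrt2\,|R^{1/2}\Delta|\,|\dot\phi|\le\tfrac12|\dot\phi|^2.$$
Thus $X_t$ is 1-Lipschitz in the Cameron–Martin norm. The Gaussian Poincaré inequality gives $\operatorname{Var}(a^\top X_t)\le|a|^2$ for every $a$.

In general, mollify the convex function with uniform error at most $\eta$. The two subgradient inequalities show that the squared distance between the original and mollified solutions is at most $4\lambda\eta t$. Let $\eta\to0$ and then $t\to\infty$. ∎

## Appendix B: Proof of Lemma 2

Here $\Gamma$ denotes a fixed power of $\Lambda$ that may change between lines. Put $h=\sqrt\mu$ and consider blocks of $1/h$ iterations, each corresponding to diffusion time $h$. For the block starting at $n$, let $\mathcal F_n$ be the past and $\hat R=h\sum_{0\le j<1/h}x_{n+j}x_{n+j}^\top$. We claim that
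$$\mathbb E\big[e^{|x_{n+j}|^2/\Gamma}\mid\mathcal F_n\big]\le2,\qquad\mathbb E\big[\|\hat R-R\|_F^2\mid\mathcal F_n\big]\le\Gamma h, \tag{14}$$
where $\|\cdot\|_F$ is the Frobenius norm. This is immediate under I1.

Under I2, write $x_n=\Phi x_{n-1}+\sigma\nu_ne_1$ with $\nu_n=\pm1$. The prediction-error filter $a$ satisfies $a^\top Ra=\sigma^2$, so $|a|_1^2\le L\sigma^2/r$. The map from $L$ new samples to their innovations has linear part of norm at most $|a|_1$. The conditional covariance after $L$ steps therefore satisfies
$$R-\Phi^LR(\Phi^L)^\top\succeq(r/L)I\succeq R/(L\kappa).$$
Together with $\Phi R\Phi^\top\preceq R$, this gives $\sum_j\|\Phi^j\|\le\Gamma$ and $|x_n|\le\Gamma$. For fixed $i\ne j$, the products $\nu_{n-i}\nu_{n-j}$ are orthonormal in $n$. Hence the block sum of $x_nx_n^\top-R$ has root-mean-square norm at most $\Gamma h^{-1/2}$. Changing the past changes this sum by at most $\Gamma$. This proves (14).

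Let $D_j=\tilde w_{n+j}-\tilde w_n$ and $Z=\mu\sum_j|x_{n+j}|^2$. Condition on $\mathcal F_n$ and the whole input. By variation of constants in (4), the conditional root-mean-square norm of $D_j$ is at most
$$e^Z\big(Z|\tilde w_n|+\sqrt{2Z}+h\lambda\sqrt L\big).$$
By (14) and Jensen's inequality, $\mathbb E[e^{Z/(h\Gamma)}\mid\mathcal F_n]\le2$. For $h$ below a fixed power of $1/\Lambda$, it follows that
$$\|D_j\|\le\Gamma h^{1/2}(1+\|\tilde w_n\|),\qquad\Big\|\mu\sum_jx_{n+j}x_{n+j}^\top D_j\Big\|\le\Gamma h^{3/2}(1+\|\tilde w_n\|).$$

The total noise in the block can be written as $(2h\hat R)^{1/2}G$, with $G$ independent of $\mathcal F_n$ and of the input. Use $\sqrt h\,G$ as the Brownian increment of a stationary solution of (5), and fill in with independent Brownian bridges. The difference $\nu$ of the two noise increments has conditional mean zero. Since $\|\hat R^{1/2}-R^{1/2}\|_F\le\|\hat R-R\|_F/\sqrt r$, we have $\|\nu\|\le\Gamma h$.

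Let $\Delta=\tilde w_n-X_t$ with $t=\mu n$, and let $\Delta'$ be the same difference one block later. Using $\|X_t\|\le\Gamma$ and $\|X_{t+s}-X_t\|\le\Gamma\sqrt h$ for $s\le h$, we get
$$\Delta'=(I-hR)\Delta-\lambda\int_0^h\big[\operatorname{sgn}w_{n+\lfloor s/\mu\rfloor}-\operatorname{sgn}(w^\star+X_{t+s})\big]ds+\nu+\varrho,$$
where $\|\varrho\|\le\Gamma h^{3/2}(1+\|\Delta\|)$. The remainder includes $h(\hat R-R)\tilde w_n$ and the effect of $|g(hw)-\operatorname{sgn}w|\le c_gh|w|$.

By monotonicity, the inner product of $\Delta$ with the bracket is at least $-2\sqrt L\,(|D_{\lfloor s/\mu\rfloor}|+|X_{t+s}-X_t|)$. Consequently,
$$\|\Delta'\|^2\le(1-2hr)\|\Delta\|^2+\Gamma h^{3/2}(1+\|\Delta\|^2).$$
If $\Gamma\sqrt h\le r$, iteration gives $\limsup\|\Delta\|^2\le\Gamma\sqrt h/r$. The bound on $D_j$ covers the times inside a block. ∎

## Appendix C: Proof of Lemma 3

Håstad [20] proved that, for every $\eta\in(0,1/4)$, it is NP-hard to distinguish linear systems over $\mathbb F_2$ in which a fraction $1-\eta$ of the equations can be satisfied from those in which at most a fraction $1/2+\eta$ can. The possible patterns of violated equations form an affine space $\{e:He=t\}$. It is thus NP-hard, given $H$, $t$ and $k_0\ge1$, to distinguish minimum Hamming weight at most $k_0$ from at least $6Ck_0$.

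Add a zero row to $H$, labeled 1, and then the column $(1,t)$. The rows will be vertices. Let $\ell$ exceed both dimensions of the new matrix by at least 2.

For each column, form a list $l_1,\dots,l_J$ consisting of $\ell$ new vertices, the support of the column, and the same $\ell$ vertices again. With further new vertices $c_j$, create the chain
$$\{l_1,l_2,c_1\},\ \{c_1,l_3,c_2\},\ \dots,\ \{c_{J-3},l_{J-1},l_J\}.$$
Discard unused vertices. Each $c_j$ lies in exactly two consecutive triples, so an admissible subfamily contains all or none of each chain. A chain has between $\ell$ and $3\ell$ triples, and their sum modulo 2 is its column.

With $k=6\ell k_0$, the two cases give $d\le3\ell(k_0+1)\le k$ and $d\ge6C\ell k_0=Ck$. Finally, $\deg1=1$ and $K\le24\ell^2\le k^2$. ∎

## Appendix D: Proof of Lemma 4

Write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$. In an eigenbasis of $R$ with eigenvalues $r_j\ge1$, the product of Hermite polynomials of degrees $n_j$ is an eigenfunction of $\mathcal H$ with eigenvalue $\sum_jr_jn_j$. Also $\gamma(f\mathcal Hf)=\gamma(\nabla f^\top R\nabla f)$. Hence
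$$\|\nabla\mathcal H^{-1}f\|_\gamma^2\le\gamma(f\mathcal H^{-1}f)\le\|f\|_\gamma^2, \tag{15}$$
which bounds $\mathcal B$.

Next we show that $\pi$ is a bounded functional on $L^2(\gamma)$; compare [21]. Let $p_x$ be the density, relative to $\gamma$, of $X_3$ started from $x$ when $\lambda=0$. This law is $\mathcal N(e^{-3R}x,I-e^{-6R})$, and direct integration gives $\|p_x\|_{L^4(\gamma)}\le c\,e^{|x|^2/100}$. The Girsanov density for the bounded drift $-\lambda b$ has a third moment bounded uniformly in $x$. Two applications of Hölder's inequality give
$$\mathbb E_x|f(X_3)|\le c'\,\gamma\big(|f|^{3/2}p_x\big)^{2/3}\le c''\|f\|_\gamma\,e^{|x|^2/100}.$$
The right-hand side is $\pi$-integrable by Lemma 1, as required.

For a polynomial $f$, Itô's formula for the polynomial $\mathcal H^{-1}f$ gives
$$\pi(f)=\gamma(f)-\lambda\pi(\mathcal Bf).$$
This extends to $L^2(\gamma)$ by continuity, and iteration proves (7).

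Now take $f(x)=a^\top x$ and write $\mathcal B=\sum_T\mathcal B_T$. Consider triples $T_1,\dots,T_j$ with $j<d$. The indicator of vertex 1 is not in the $\mathbb F_2$-span of their indicators. By linear duality, some $\tau$ has $\tau_1=-1$ and $\chi_{T_i}(\tau)=1$ for all $i$. Composition with $U_\tau$ preserves $\gamma$, commutes with each $\mathcal B_{T_i}$, and negates $f$. Hence $\gamma(\mathcal B_{T_1}\cdots\mathcal B_{T_j}f)=0$. Summing the terms $j\ge d$ in (7) finishes the proof. ∎

## Appendix E: Proof of Lemma 5

The linear map $q\mapsto(\sum_{i\in T}s_i\alpha_iq_i)_{T,s}$ has orthogonal columns of norm at most 1. The even function $\psi_T(t)=\mathbb E|t+\sigma_TG|$ satisfies $|\psi_T'|\le1$ and $\psi_T''=2\varphi_T\le2$, where $\varphi_T$ is the density of $\sigma_TG$. This proves the claims about $\nabla V_0$.

The law in the lemma is stationary for (5) with $R=I$ and $b=\nabla V_0$. Lemma 4 with $U_\tau=\operatorname{diag}(\tau)$ gives $|\beta_\infty|\le2K^{-3d/2}\le K^{-d}$.

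For the lower bound, assume $d<\infty$. Put $t_i=\alpha_i|q_i|$ and $\tau_i=\operatorname{sgn}q_i$. Pairing $s$ with $-s$ shows that the contribution of $T$ to $V_0$ is $F_T-\chi_T(\tau)J_T$, where
$$F_T=\sum_s\psi_T(1+s^\top t),\qquad J_T=-\sum_s\chi_T(s)\psi_T(1+s^\top t).$$
The second sum is a third difference, so
$$J_T=-2\int_{\prod_{i\in T}[-t_i,t_i]}\varphi_T'(1+z_1+z_2+z_3)\,dz.$$
Up to a positive factor, the integral is the derivative at 1 of the convolution of $\varphi_T$ with three centered uniform densities. This convolution is even and log-concave, so $J_T\ge0$.

We now use the expansion behind Griffiths' first inequality [22]:
$$e^{-\lambda V_0}=\prod_Te^{-\lambda F_T}\big(\cosh\lambda J_T+\chi_T(\tau)\sinh\lambda J_T\big).$$
Multiply by $q_1=\tau_1|q_1|$, expand, and average over the signs, which under $\gamma$ are uniform and independent of the moduli. Every resulting term is nonnegative. Keep the term of one admissible subfamily $\mathcal S$ of size $d$. Since $\gamma(e^{-\lambda V_0})\le1$,
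$$\beta_\infty\ge\gamma\Big(|q_1|\,e^{-\lambda\sum_TF_T}\prod_{T\in\mathcal S}\lambda J_T\Big).$$

Restrict to the event that $1/5\le|q_i|\le2/5$ for all vertices covered by $\mathcal S$. Its probability is at least $8^{-3d}$. On this event, for $T\in\mathcal S$, the argument of $\varphi_T'$ lies in $[1/2,3/2]$, where $-\varphi_T'\ge1/32$. Thus $J_T\ge\frac12\prod_{i\in T}t_i\ge\alpha^3/250$.

Finally, $F_T\le8(2+\sum_{i\in T}t_i)$, so the conditional mean of $\lambda\sum_TF_T$ is at most $4\lambda K\le1/2$. Jensen's inequality gives
$$\beta_\infty\ge\tfrac15e^{-1/2}\,8^{-3d}(\lambda\alpha^3/250)^d,$$
which implies (9). ∎

## Appendix F: Proof of Lemma 6

Let $U_\tau$ be the permutation $(T,s)\mapsto(T,\tau s)$. Then $U_\tau a_i=\tau_ia_i$, so $U_\tau$ commutes with $R_0$. It fixes $w^\star$ on block $T$ when $\chi_T(\tau)=1$. Apply Lemma 4 with $b_T$ the restriction of $\operatorname{sgn}(w^\star+x)$ to that block. This gives $|\beta|\le K^{-d}$.

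Let $\Pi$ be conditional expectation under $\gamma$ given $q=(a_i^\top x)_i$. Then $\Pi|w^\star+x|_1=V_0(q)$, with $\sigma_T^2=1-\sum_{i\in T}\alpha_i^2\ge5/8$. The projection $\Pi$ commutes with $\mathcal H$, and $\mathcal H\succeq M$ on its kernel. By the first inequality in (15),
$$\|\mathcal B(I-\Pi)\|\le\sqrt{K/M}.$$

Let $\pi_\infty$ be the law on $\mathbb R^K$ proportional to $e^{-\lambda V_0(q)}\gamma$. It has a bounded density and satisfies $\pi_\infty(f)=\pi_\infty(\Pi f)$. For a polynomial $f$, the function $\phi=\mathcal H^{-1}\Pi f$ depends only on $q$, and $\Pi(b^\top\nabla\phi)=\nabla_qV_0^\top\nabla_q\phi$. Integration by parts in $q$ gives
$$\pi_\infty(f)=\gamma(f)-\lambda\pi_\infty(\mathcal B\Pi f).$$
This identity extends to $L^2(\gamma)$ and shows that the functional $\pi_\infty$ has norm at most 2.

Apply it to $f=(I+\lambda\mathcal B)^{-1}q_1$. We have $\|f\|_\gamma\le2$, and $\gamma(f)=\beta$ by (7). Therefore
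$$|\beta_\infty-\beta|=\lambda\big|\pi_\infty(\mathcal B(I-\Pi)f)\big|\le2M^{-1/2}.$$
If $d\le k$, then (9) with $\alpha=K^{-1/2}$ and $K\ge8$ gives $\beta_\infty\ge K^{-11k}$. Hence $\beta\ge K^{-11k}-2K^{-12k}\ge K^{-12k}$. ∎

## Appendix G: Proof of Lemma 7

Concatenate the reversed rows of $S$, and let $c_l$ be the autocorrelation of this sequence at lag $l$. For each $1\le l<2m$, append $2m$ zeros followed by the block $(1,0,\dots,0,-c_l)$ of length $l+1$. The resulting sequence $\sigma$ has zero autocorrelation at all these lags.

Form the sequence $(1,\eta\sigma,-\eta\sigma)$, with $2m$ zeros between its three parts. Follow it by a long run of zeros and then by its mirror image. These are the coefficients of a palindromic polynomial
$$p(z)=1+\hat p(z)+z^Q,\qquad\hat p(1)=0.$$
Put $L=Q+m$ and $\eta=1/(16Q|\sigma|_1)$, so that $|\hat p|_1=1/(4Q)$. Let $A_{ji}=p_{j-i}/|p|$ for $0\le j<L$ and $0\le i<m$. The autocorrelation of $p$ vanishes at lags $1,\dots,2m-1$, so $A^\top A=I$.

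The first copy of $\sigma$ supplies the designated rows, with $\alpha=\eta/|p|$. Give the sign $-$ to the last $m$ rows and $+$ to the others. The first and last $m$ rows cancel. The middle rows add up to zero because $\hat p(1)=0$, and so do the designated rows among them. A central run of polynomial length leaves at most $\sqrt L$ nonzero rows. This proves items 2–4.

Let $R_2$ have the same diagonals as $\Sigma$ at lags below $m$, and zeros elsewhere. The vanishing autocorrelations give $A^\top R_2A=\Sigma$.

The zeros of $p$ lie on the unit circle, as in [23]; we also need their positions. The function $e^{-iQ\omega/2}p(e^{i\omega})$ is real and differs from $2\cos(Q\omega/2)$ by at most $1/(4Q)$. It therefore has a zero $\omega_j$ within $1/(2Q^2)$ of each point $(2j+1)\pi/Q$, $0\le j<Q$.

Let $F_{jl}=e^{il\omega_j}$ for $0\le l<L$, and put $R_1=F^*F$. This matrix is Toeplitz. Its entries are power sums of the roots of $p$, so they are rational and computable by Newton's identities. Its kernel consists of the multiples of $p$, which is the range of $A$.

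The first $Q$ columns of $F$ are within $1/2$ in operator norm of $\sqrt Q$ times a unitary matrix. Hence all nonzero eigenvalues of $R_1$ are at least 1. This proves item 1. The norm bounds follow from the sizes of the entries. ∎

## Appendix H: Proof of Lemma 8

Let $P=AA^\top$, and allow the power in $\Gamma$ to change between lines. For $w=At+n$ with $Pn=0$,
$$w^\top Rw\ge t^\top\Sigma t-2\|R_2\|\,|t|\,|n|+(M-\|R_2\|)|n|^2.$$
This gives $R\succeq I/\Gamma$ for $M$ above a suitable power. By Lemma 1, $\|X\|$ and $\|\theta\|$ are at most $\Gamma$.

Put $\vartheta=A^\top X$ and $n=(I-P)X$. The noise in the equation for $\vartheta$ has covariance $2\Sigma$, and its drift is
$$-\Sigma\vartheta-A^\top R_2n-\lambda A^\top\operatorname{sgn}(w^\star+X).$$
Drive (13) with the same noise, and set $\Delta=\vartheta-\theta$. Stationarity of $|\Delta|^2$ and the subgradient inequalities for $|\cdot|_1$ and $V$ give $\mathbb E\,\Delta^\top\Sigma\Delta\le\mathbb E\,\Psi(\vartheta,\theta,n)$, where
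$$\Psi=-\Delta^\top A^\top R_2n+\lambda\big[|w^\star+A\theta+n|_1-V(\theta)\big]-\lambda\big[|w^\star+A\vartheta+n|_1-V(\vartheta)\big].$$
For fixed $\vartheta$ and $\theta$, the mean of $\Psi(\vartheta,\theta,(I-P)G)$ is zero.

Take $h=M^{-1/2}$. Since $RP=R_2P$ and $\|Re^{-Rh}\|\le1/h$,
$$\|(e^{-Rh}-I)P\|\le h\|R_2\|,\qquad\|(I-P)e^{-Rh}\|\le\|R_1e^{-Rh}\|\le\frac{h^{-1}+\|R_2\|}{M}.$$
Thus $\|e^{-Rh}-P\|\le\Gamma h$. By variation of constants, $X_t$ differs by at most $h\lambda\sqrt L$ from
$$e^{-Rh}X_{t-h}+(I-e^{-2Rh})^{1/2}G,$$
with $G$ independent of the past at time $t-h$. The matrix square root is $\frac12$-Hölder in operator norm. It follows that $(\vartheta_t,\theta_t,n_t)$ is within $\Gamma\sqrt h$, in root mean square, of $(\vartheta_{t-h},\theta_{t-h},(I-P)G)$.

The function $\Psi$ is the sum of a bilinear term and Lipschitz terms. Hence $\|\Delta\|^2\le\Gamma\sqrt h$ and $|\mathbb En|\le\Gamma\sqrt h$. Since $\mathbb EX-A\,\mathbb E\theta=A\,\mathbb E\Delta+\mathbb En$, the lemma follows. ∎
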